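# Exact and Asymptotically Sharp Worst-case Error Exponents in Binary Mixture Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiset of $N$ binary sequences of length $L$ is to be identified from samples whose bits are flipped with probability $f$. Gatmiry and Motahari bounded the worst-case error exponent of Maximum Likelihood for this problem. Their bounds leave a gap for even $N$ when $f\le 1/4$, and can differ by a factor approaching 3 when $f>1/4$. We determine the exponent exactly for all $N$ and $L$ when $f\le1/4$. For $f>1/4$ we determine it exactly when $2^L$ divides $N$, and otherwise within a factor $1+O(N^{-0.83}\log N)$, uniformly in $L$ and $f$. We also identify the second-order term. Finally, we find the sharp asymptotics and the phase transition for all binary-input channels with positive transition probabilities and for $q$-ary symmetric channels.

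## I. Introduction

Sequencing a pooled genetic sample produces noisy reads that do not say which latent sequence they came from. The error probability of recovering the pool decays exponentially in the number of reads. The slowest possible decay is governed by the two pools that are closest in Chernoff Information (CI).

Gatmiry and Motahari [1] posed this closest-pair problem. They solved it for odd $N$ at low noise and for special values of $N$ at high noise, and found a phase transition at $f=1/4$. To our knowledge, theirs are the best bounds available. Work on population recovery [2]–[4] and on mixtures of product distributions [5] concerns the sample complexity of approximate recovery. The exponents in [6] concern clustering reads of random sequences. These results do not determine the quantity studied here.

We start from the column elimination of [1], and then optimize the rows that the two pools have in common. First, a divisibility argument gives exact formulas. They show that for even $N$ the closest pair can change strictly below $f=1/4$. Second, we spread the common rows so that their noisy image is almost uniform, as in channel resolvability and code smoothing [7], [8]. This removes the constant-factor gap at high noise. Finally, we show that on a general binary-input channel the transition occurs where the minimum Fisher information equals one.

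Section II fixes the notation and Section III states the results. Section IV derives the main theorem from four lemmas and states its generalization. Section V concludes, and the Appendix contains the remaining proofs.

## II. Problem Formulation

A source is an $N\times L$ binary matrix, up to the order of its rows. We describe it by its row counts $a:\{0,1\}^L\to\mathbb Z_{\ge0}$. An observation is a uniformly chosen row whose bits are flipped independently with known probability $0<f<1/2$. Its law is $P_a$. With natural logarithms, let
$$Z_\lambda(P,Q)=\sum_yP(y)^\lambda Q(y)^{1-\lambda},\qquad \mathcal C(P,Q)=-\min_{0\le\lambda\le1}\log Z_\lambda(P,Q).$$
By [1, Sec. II], the worst-case error exponent of Maximum Likelihood is
$$\mathcal C^*(N,L)=\min_{a\ne b}\mathcal C(P_a,P_b).$$
Since $s^\lambda t^{1-\lambda}$ is concave and homogeneous, CI is jointly convex and does not increase under data processing.

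Let $2^v$ be the largest power of two dividing $N$, and put
$$\rho=1-2f,\qquad \mathcal L=\min\{L,\lfloor\log_2N\rfloor+1\},\qquad \epsilon_k=\frac{(2\rho)^k}{2N}.$$
Our formulas use two increasing functions:
$$A(x)=-\log\sqrt{1-x^2},\qquad B(x)=\mathcal C\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+x)\big).$$
Explicitly, if $h$ is the binary entropy function, then
$$B(x)=\log2-h\Big(\frac{\log(1-2x)}{\log(1-2x)-\log(1+2x)}\Big).$$

## III. Main Results

Theorem 1 of [1] gives $\mathcal C^*\ge A(\epsilon_1)$ for $f\le1/4$, with equality when $N$ is odd. It gives $\mathcal C^*\ge A(\epsilon_{\mathcal L})$ for $f>1/4$, with equality when $\mathcal L=v+1$. In every other case its upper and lower bounds differ. For $f>1/4$ and large $N$, their ratio is about $N/(N-R)$, where $R=(N-2^{\mathcal L-1})\bmod 2^{\mathcal L}$. This can be arbitrarily close to 3.

Our theorem treats all the remaining cases. Let $V^*$ be the minimum of
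$$\sum_y\frac{(M(y)-2^{-\mathcal L})^2}{M(y)}$$
over the output laws $M$ of those input distributions on $\{0,1\}^{\mathcal L}$ whose probabilities are all odd multiples of $1/(2N)$.

**Theorem 1.**

1) For $f\le1/4$ and even $N$,
$$\mathcal C^*(N,L)=\begin{cases}B(\epsilon_1),&L\le v,\\ \min\{B(\epsilon_1),A(\epsilon_{v+1})\},&L>v.\end{cases}$$

2) For $f>1/4$ and $\mathcal L\le v$, that is, when $2^L$ divides $N$,
$$\mathcal C^*(N,L)=B(\epsilon_L).$$

3) For $f>1/4$ and $\mathcal L\ge v+2$, put $\epsilon=\epsilon_{\mathcal L}$ and $\delta=\mathcal L\big((1+\rho)^{\mathcal L}-1\big)^2/N^2$. Then
$$A(\epsilon)<\mathcal C^*(N,L)\le(1+13\delta)A(\epsilon),\tag{1}$$
where $13\delta\le30\,\mathcal L\,N^{2\log_2(1-f)}\le30\,\mathcal L\,N^{-0.83}$.

Suppose also that $4\rho^2(1+13\delta)\le1$, which holds for all $L$ once $N\ge N_0(f)$. Then, with $u=\min\{\rho^{\mathcal L},\,1/N+3\delta\}$,
$$\frac{\epsilon^2V^*}{2}\le\mathcal C^*(N,L)-A(\epsilon)\le\frac{\epsilon^2V^*}{2(1-u)^5},\qquad \frac{\rho^{2\mathcal L}}{N^2}\le V^*\le3\delta.\tag{2}$$

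Thus (2) gives the second-order term up to a factor $1+o(1)$, uniformly in $L$. For fixed $L$ and $f$, the relative excess over $A(\epsilon)$ in part 3 has order exactly $N^{-2}$.

In part 1, the two terms are attained by pairs that use one column and $v+1$ columns, respectively. We can locate the change between them.

**Corollary 2.** There is an absolute constant $K$ with the following property. Let $N$ be even and sufficiently large, let $L>v$, and write
$$f=\frac14-\frac{s}{32vN^2},\qquad s\ge0.$$
Then $\mathcal C^*=B(\epsilon_1)<A(\epsilon_{v+1})$ for $s>1+K/N$, and $\mathcal C^*=A(\epsilon_{v+1})<B(\epsilon_1)$ for $s<1-K/N$.

The next corollary shows what an exact evaluation in part 3 would involve. A binary matrix is an *orthogonal array of strength $t$* if every $t$ of its columns contain all $2^t$ patterns equally often [9]. Repeated rows are allowed.

**Corollary 3.** Fix $N,L$ with $\mathcal L\ge v+2$. Let $t$ be the largest strength of a binary orthogonal array with $N-2^{\mathcal L-1}$ rows and $\mathcal L$ columns. As $f\to1/2$,
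$$\mathcal C^*(N,L)/A(\epsilon_{\mathcal L})-1=\Theta(\rho^{2t+2}).$$
In particular, for $L=4n-1$ and $N=2^{L-1}+4n$ with $n\ge2$, this quantity is $O(\rho^6)$ if and only if a Hadamard matrix of order $4n$ exists.

## IV. Proof Ideas

Every pair of sources can be reduced to one whose difference is a parity function. The CI of such a pair depends mainly on how far the average of its two output laws is from uniform. We bound this distance from below by integrality, and from above by a construction.

### A. Definitions

On $\{0,1\}^k$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $\chi=\chi_{\{1,\dots,k\}}$, and $\hat c(S)=\sum_xc(x)\chi_S(x)$. Unless stated otherwise, $\mathbb E$ is the uniform average.

For $1\le k\le\mathcal L$, a *filler* on $k$ columns is a function $c:\{0,1\}^k\to\mathbb Z_{\ge0}$ with total $N-2^{k-1}$. It defines the two sources $c+(1\pm\chi)/2$. They share the rows counted by $c$. In addition, one contains every even-weight sequence and the other every odd-weight sequence. Write $\mathcal C(c)$ for their CI, and $\mathcal C_k$ for its minimum over fillers on $k$ columns.

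The channel multiplies $\chi_S$ by $\rho^{|S|}$. The two output densities relative to the uniform law are therefore $m_c\pm\epsilon_k\chi$, where
$$m_c=1+\frac1N\sum_{S\ne\emptyset}\rho^{|S|}\hat c(S)\chi_S.\tag{3}$$
Each value of $m_c$ is a weighted average of the numbers $2^k(c(x)+\frac12)/N$. Hence
$$m_c\ge\frac{2^k(\min c+\frac12)}{N},\qquad \frac{\epsilon_k}{\min m_c}\le\rho^k.\tag{4}$$
Define
$$V(c)=\mathbb E\frac{(m_c-1)^2}{m_c}=\mathbb E\frac1{m_c}-1.$$
Then $V^*$ is the minimum of $V(c)$ over fillers on $\mathcal L$ columns. By Cauchy–Schwarz, for $S\ne\emptyset$,
$$(\mathbb E[m_c\chi_S])^2\le(\mathbb E|m_c-1|)^2\le V(c).\tag{5}$$

### B. Column Reductions

The first lemma adds a convexity step to the column elimination and the description of critical pairs in [1, Lemmas 5 and 9].

**Lemma 4 (Reduction).** On any binary-input memoryless channel, $\mathcal C^*(N,L)=\min_{1\le k\le\mathcal L}\mathcal C_k$.

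The other three lemmas evaluate the reduced pairs on the binary symmetric channel.

**Lemma 5 (Divisible case).** If $k\le v$, then $B(\min_{1\le j\le k}\epsilon_j)\le\mathcal C_k\le B(\epsilon_k)$.

**Lemma 6 (Cost of non-uniformity).** Every filler satisfies
$$\mathcal C(c)\ge A(\epsilon_k)+\tfrac12\epsilon_k^2V(c).$$
If $\epsilon_k/\min m_c\le u\le1/2$, then also
$$\mathcal C(c)\le A(\epsilon_k)+\tfrac12\epsilon_k^2V(c)(1-u)^{-5}.$$

**Lemma 7 (A well-spread filler).** For every $k\le\mathcal L$, some filler satisfies
$$V(c)\le3k\big((1+\rho)^k-1\big)^2/N^2.$$

### C. Proof of Theorem 1

*1) Case 1: $f\le1/4$.* Here $\epsilon_k$ is nondecreasing in $k$. Lemma 5 gives $\mathcal C_k\ge B(\epsilon_1)$ for $k\le v$, with equality at $k=1$. Lemma 6 gives $\mathcal C_k\ge A(\epsilon_{v+1})$ for $k>v$.

Since $2^{v+1}$ divides $N-2^v$, there is a constant filler on $v+1$ columns whenever $L>v$. It has $m_c=1$ and CI equal to $A(\epsilon_{v+1})$, as in [1, Lemma 10]. Lemma 4 now gives part 1.

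*2) Case 2: $f>1/4$.* Here $\epsilon_k$ is strictly decreasing. If $L\le v$, Lemma 5 gives $\mathcal C_k=B(\epsilon_k)$ for all $k\le L$. This proves part 2.

Now let $\mathcal L\ge v+2$. Then $2^{\mathcal L}$ does not divide $N-2^{\mathcal L-1}$, so no filler on $\mathcal L$ columns is constant. Each therefore has a nonempty $S$ for which $\hat c(S)$ is a nonzero integer. By (3) and (5), $V^*\ge\rho^{2\mathcal L}/N^2$. Lemma 7 gives $V^*\le3\delta$.

Take a filler $c$ attaining $V^*$. For every $y$, the number $1/m_c(y)-2+m_c(y)$ is at most $2^{\mathcal L}V^*$. Since $\epsilon\le1/(2N)$ and $2^{\mathcal L}\le2N$,
$$\epsilon/\min m_c\le\epsilon(2+2^{\mathcal L}V^*)\le1/N+3\delta.$$
With (4), this gives $\epsilon/\min m_c\le u\le1/4$. Lemma 6 yields
$$A(\epsilon)+\tfrac12\epsilon^2V^*\le\mathcal C_{\mathcal L}\le A(\epsilon)+\tfrac12\epsilon^2V^*(1-u)^{-5}\le(1+13\delta)A(\epsilon).$$
The last step uses $3(4/3)^5<13$ and $\epsilon^2/2\le A(\epsilon)$.

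For $k<\mathcal L$, because $A(x)/x^2$ is increasing,
$$\mathcal C_k\ge A\big(\epsilon/(2\rho)\big)\ge A(\epsilon)/(4\rho^2)>A(\epsilon).$$
Lemma 4 gives (1). If $4\rho^2(1+13\delta)\le1$, the last two displays show that $\mathcal C^*=\mathcal C_{\mathcal L}$, which gives (2).

Finally, $(1+\rho)^{\mathcal L}\le\frac32N^{\log_2(1+\rho)}$ and $(1+\rho)/2=1-f<3/4$. These give the stated bounds on $13\delta$. ∎

### D. Generalized Theorem

Now pass each bit through a channel with a finite output alphabet and distinct, strictly positive output laws $W_0,W_1$. Put $W_p=(1-p)W_0+pW_1$. The Fisher information
$$J(p)=\sum_y\frac{(W_0(y)-W_1(y))^2}{W_p(y)}$$
is strictly convex on $[0,1]$. Let $\kappa$ be its minimum and $p^*$ its minimizer. Set
$$N_k=\begin{cases}N,&p^*=1/2,\\ N-2^{k-1},&p^*\ne1/2.\end{cases}$$

**Theorem 8.** For a fixed channel, as $N\to\infty$ and uniformly in $L$,
$$\mathcal C^*(N,L)=(1+o(1))\min_{1\le k\le\mathcal L}\frac{\kappa^k}{8NN_k}.$$
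A term with $N_k=0$ is read as $+\infty$.

If $\kappa\ge1$, the exponent is asymptotic to $\kappa/(8N^2)$ for every length. If $\kappa<1$ and $L>\log_2N$, it has order $N^{-2+\log_2\kappa}$. For example, flip probabilities $f_0,f_1\in(0,1/2)$ on the two inputs give $\kappa=4(1-f_0-f_1)^2$. The transition then lies on the line $f_0+f_1=1/2$.

Next let the source take entries in an alphabet of size $q$. Each letter is replaced, with probability $0<f<1-1/q$, by a uniformly chosen different letter. Put
$$\rho_q=1-f-\frac f{q-1},\qquad \sigma=1-f+\frac f{q-1},\qquad \kappa_q=\frac{4\rho_q^2}{\sigma}.$$

**Corollary 9.** For fixed $q$ and $f$, as $N\to\infty$ and uniformly in $L$,
$$\mathcal C^*(N,L)=(1+o(1))\frac{\min\{\kappa_q,\kappa_q^{\mathcal L}\}}{8N^2}.$$
For the four-letter DNA alphabet, the transition occurs at $f=3(15-\sqrt{33})/64\approx0.434$.

## V. Conclusion

Together with the cases solved in [1], our results give the worst-case exponent exactly throughout the low-noise regime. At high noise they give it asymptotically, uniformly in the sequence length.

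We do not have a closed form in part 3 of Theorem 1. By Corollary 3, the exact values there encode the largest strengths of binary orthogonal arrays, including the Hadamard conjecture. We also do not claim that the power of $N$ in the error term of (1) is optimal when $L$ grows with $N$.

## Appendix

**Lemma 10.** If $P=M+\Delta$ and $Q=M-\Delta$ are strictly positive distributions, then
$$\frac12\sum\frac{\Delta^2}M\le1-e^{-\mathcal C(P,Q)}\le\frac12\sum\frac{\Delta^2}M+16\sum\frac{|\Delta|^3}{M^2}.$$

*Proof.* We have $1-Z_\lambda=\sum MF_\lambda(\Delta/M)$, where
$$F_\lambda(x)=1+(2\lambda-1)x-(1+x)^\lambda(1-x)^{1-\lambda}.$$
The lower bound follows from $F_{1/2}(x)\ge x^2/2$. For the upper bound, $F_\lambda(0)=F_\lambda'(0)=0$, and for $|x|\le1/2$,
$$F_\lambda''(x)=4\lambda(1-\lambda)(1+x)^{\lambda-2}(1-x)^{-1-\lambda}\le(1-|x|)^{-3}\le1+14|x|.$$
For $|x|>1/2$ we have $F_\lambda(x)\le2\le16|x|^3$. In both cases $F_\lambda(x)\le x^2/2+16|x|^3$. ∎

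**Proof of Lemma 4.** Appending zero columns to both sources does not change their CI. Hence $\mathcal C^*\le\mathcal C_k$ for each $k\le\mathcal L$.

Conversely, take two distinct sources and restrict them to a minimal set of columns on which they still differ. This does not increase CI. Call the restrictions $a,b$, and let $k\ge1$ be the number of columns.

Deleting any further column makes the sources equal, so $a-b$ sums to zero on every edge of the cube. Thus $a-b=r\chi$ for a nonzero integer $r$. After exchanging the sources if necessary, $r\ge1$.

Then $c=a-(1+\chi)/2$ is nonnegative with total $N-2^{k-1}$. So $k\le\mathcal L$ and $c$ is a filler. Its two sources are $a$ and $a-\chi=(1-1/r)a+b/r$. By convexity, $\mathcal C(c)\le\mathcal C(P_a,P_b)/r$. ∎

**Proof of Lemma 5.** Put $\eta=\min_{1\le j\le k}\epsilon_j$, so that $\eta<1/2$. We consider two kinds of filler.

*Suppose that $\hat c(S)=0$ for every nonempty proper subset $S$.* Then $c=N/2^k-\frac12+s\chi$ for some $s$. Since $2^k$ divides $N$, we have $s\in\mathbb Z+\frac12$. The output parity is a sufficient statistic, so $\mathcal C(c)=\varphi(s)$, where
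$$\varphi(s)=\mathcal C\Big(\mathrm{Ber}\big(\tfrac12+(s+\tfrac12)\epsilon_k\big),\mathrm{Ber}\big(\tfrac12+(s-\tfrac12)\epsilon_k\big)\Big).$$
As a function of real $s$, $\varphi$ is convex and even on its interval of definition. Therefore
$$\mathcal C(c)\ge\varphi(\tfrac12)=B(\epsilon_k)\ge B(\eta).$$
The choice $s=\frac12$ gives a valid filler, which proves the upper bound of the lemma.

*Otherwise, choose a minimal nonempty $S$ with $\hat c(S)\ne0$.* Its size $j$ is less than $k$. The marginal of $c$ on $S$ is
$$2^{-j}\big(N-2^{k-1}+\hat c(S)\chi_S\big).$$
This function is integer-valued, and $2^j$ divides $N-2^{k-1}$. Hence $2^j$ divides $\hat c(S)$. By (3), $\beta=\mathbb E[m_c\chi_S]$ satisfies $|\beta|\ge2\epsilon_j\ge2\eta$.

The means of $m_c$ on the two sets $\{\chi_S=\pm1\}$ are $1\pm\beta$. Jensen's inequality on each set gives $\mathbb E[1/m_c]\ge1/(1-\beta^2)$. By Lemma 10,
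$$1-e^{-\mathcal C(c)}\ge\frac{\epsilon_k^2}{2}\,\mathbb E\frac1{m_c}\ge\frac{\eta^2}{2(1-4\eta^2)}.$$
On the other hand, $|\binom\lambda n|\le|\binom\lambda2|\le\frac18$ for $n\ge2$ and $\lambda\in[0,1]$. The binomial series gives
$$1-e^{-B(\eta)}=\max_\lambda\Big[1-\frac{(1+2\eta)^\lambda+(1-2\eta)^\lambda}2\Big]\le\frac18\sum_{n\ge1}(2\eta)^{2n}=\frac{\eta^2}{2(1-4\eta^2)}.$$
Thus $\mathcal C(c)\ge B(\eta)$ in this case too. ∎

**Proof of Lemma 6.** Write $m=m_c$, $V=V(c)$, $\epsilon=\epsilon_k$ and $z=\sqrt{1-\epsilon^2}$.

*Lower bound.* The function $t\mapsto\sqrt{t^2-\epsilon^2}+\epsilon^2/(2t)$ is concave for $t>\epsilon$, since its second derivative is $\epsilon^2t^{-3}-\epsilon^2(t^2-\epsilon^2)^{-3/2}$. As $\mathbb Em=1$, Jensen's inequality gives
$$Z_{1/2}\le z-\epsilon^2V/2\le ze^{-\epsilon^2V/2}.$$
Taking logarithms proves the claim.

*Upper bound.* Fix $\lambda$ and put $\Phi(t,x)=(t+x)^\lambda(t-x)^{1-\lambda}$, so that $Z_\lambda=\mathbb E\,\Phi(m,\epsilon\chi)$. Let $K=\epsilon^2/(2(1-u)^3)$. For $x=\pm\epsilon$ and $t\ge\min m$,
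$$-\partial_t^2\Phi=4\lambda(1-\lambda)\epsilon^2(t+x)^{\lambda-2}(t-x)^{-1-\lambda}\le2K/t^3.$$
So $\Phi(t,x)+K/t$ is convex on this range and lies above its tangent at $t=1$. Averaging gives
$$Z_\lambda\ge\mathbb E\,\Phi(1,\epsilon\chi)+\mathbb E\big[(m-1)\,\partial_t\Phi(1,\epsilon\chi)\big]-KV.$$
Let $s=2\lambda-1$, $\tau=\operatorname{artanh}\epsilon$ and $\beta=\mathbb E[m\chi]$. Direct calculation gives
$$\Phi(1,\pm\epsilon)=ze^{\pm s\tau},\qquad \partial_t\Phi(1,\pm\epsilon)=e^{\pm s\tau}(1\mp s\epsilon)/z.$$
Consequently
$$Z_\lambda\ge z\cosh s\tau+\frac\beta z\big(\sinh s\tau-s\epsilon\cosh s\tau\big)-KV.\tag{6}$$

For $0\le s\le1$, concavity of $\tanh$ gives $s\epsilon\le\tanh s\tau$. Also $\tau\le\epsilon/(1-\epsilon^2)$, so $s\epsilon\ge(1-\epsilon^2)s\tau\ge(1-\epsilon^2)\tanh s\tau$. The bracket in (6) is odd in $s$. Its absolute value is therefore at most $\epsilon^2|\sinh s\tau|$ for all $|s|\le1$.

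Put $w=|\beta|\epsilon^2/z$. Since $|\beta|\le1$ and $\epsilon\le u\le1/2$, we have $w\le z$. Hence
$$z\cosh s\tau-w|\sinh s\tau|\ge\sqrt{z^2-w^2}\ge z-w^2/z.$$
Using $\beta^2\le V$ from (5), and $z\ge1-u$, we obtain
$$z-Z_\lambda\le KV+\frac{\epsilon^4V}{z^3}\le\frac{\epsilon^2V}2\cdot\frac{1+2u^2}{(1-u)^3}\le\frac{\epsilon^2V}{2(1-u)^4}.$$
Finally, $Z_\lambda\ge\mathbb E(m-\epsilon)\ge1-u$. Thus, for every $\lambda$,
$$\log\frac z{Z_\lambda}\le\frac{z-Z_\lambda}{Z_\lambda}\le\frac{\epsilon^2V}{2(1-u)^5}.$$
Maximizing over $\lambda$ completes the proof. ∎

**Proof of Lemma 7.** We take an initial segment of a digital sequence in the sense of [10]. Its generating subspaces are chosen greedily, in the spirit of the Gilbert–Varshamov construction.

Identify subsets $S$ with vectors of $\mathbb F_2^k$, and give $S$ weight $\rho^{|S|}$. The nonzero vectors have total weight $\Lambda=(1+\rho)^k-1$. We build subspaces
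$$\{0\}=H_k\subset H_{k-1}\subset\dots\subset H_0=\mathbb F_2^k,\qquad\dim H_j=k-j.$$
The subspace $H_{j+1}$ has $2^{j+1}-1\ge2^j$ cosets other than itself. Let $K_j$ be the lightest of them, and set $H_j=H_{j+1}\cup K_j$. The sets $K_0,\dots,K_{k-1}$ partition the nonzero vectors, and
$$\sum_{S\in K_j}\rho^{|S|}\le2^{-j}\Lambda.$$

Choose a basis $e_0,\dots,e_{k-1}$ whose first $j$ vectors span $H_j^\perp$ for each $j$. For an integer $i\ge0$ with binary digits $i_0,i_1,\dots$, least significant first, put $x_i=\sum_{j<k}i_je_j$. Let $c$ count the points $x_i$ with $0\le i<N-2^{k-1}$.

A vector $S\in K_j$ is orthogonal to $e_0,\dots,e_{j-1}$ but not to $e_j$. Divide the indices into consecutive blocks of length $2^{j+1}$, starting at zero. In each block, $\chi_S(x_i)$ has one sign on the first half and the opposite sign on the second. Hence $|\hat c(S)|\le2^j$. By (3) and Parseval's identity,
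$$N^2\,\mathbb E(m_c-1)^2\le\sum_{j<k}4^j\sum_{S\in K_j}\rho^{2|S|}\le\sum_{j<k}\Big(2^j\sum_{S\in K_j}\rho^{|S|}\Big)^2\le k\Lambda^2.$$

The sequence $(x_i)$ has period $2^k$ and visits every point once per period. So $N-2^{k-1}<2^k(\min c+1)$, and (4) gives
$$m_c\ge\frac{\min c+1/2}{\min c+3/2}\ge\frac13.$$
Therefore $V(c)\le3k\Lambda^2/N^2$. ∎

**Proof of Corollary 2.** Apply Lemma 6 to the one-column filler with $m_c=1+\epsilon_1\chi$. It has $V(c)=\epsilon_1^2/(1-\epsilon_1^2)$, so
$$B(\epsilon_1)=A(\epsilon_1)+\epsilon_1^4/2+O(\epsilon_1^5).$$
The difference $A(\epsilon_{v+1})-B(\epsilon_1)$ has the same sign as
$$(2\rho)^{2v}-\frac{1-e^{-2B(\epsilon_1)}}{\epsilon_1^2}=(2\rho)^{2v}-1-\frac{\rho^2}{N^2}+O(N^{-3}).$$
Here $2\rho=1+s/(8vN^2)$, so $\rho^2=\frac14+O(s/N^2)$. Also $(2\rho)^{2v}-1\ge s/(4N^2)$, with equality up to $O(N^{-4})$ when $s\le1$. Both claims follow from part 1 of Theorem 1. ∎

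**Proof of Corollary 3.** As $\rho\to0$, the hypothesis of (2) holds and $u\to0$. Hence $\mathcal C^*/A(\epsilon_{\mathcal L})-1\sim V^*$. For each of the finitely many fillers, $m_c\to1$ and
$$V(c)\sim N^{-2}\sum_{S\ne\emptyset}\rho^{2|S|}\hat c(S)^2.$$
The rows counted by $c$ have strength $t$ exactly when $\hat c(S)=0$ for $1\le|S|\le t$. No filler is constant, so the first claim follows.

Write an array with $4n$ rows and $4n-1$ columns using entries $\pm1$. It has strength 2 exactly when its columns are balanced and pairwise orthogonal. This holds exactly when appending an all-one column gives a Hadamard matrix. Every Hadamard matrix can be normalized to contain such a column. ∎

**Proof of Theorem 8.** All $o(1)$ terms below are uniform over $k\le\log_2N+1$. In that range, $b^k/N=o(1)$ for every fixed $0\le b<2$. Put
$$t=\frac{2^{k-1}}N,\qquad g_k=\frac{\kappa^k}{8N^2},\qquad G_k=\frac{N}{N_k}\,g_k.$$

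*Change of measure.* Let $W_*=W_{p^*}$, $d=W_0-W_1$ and $\ell_i=W_i/W_*$. Then $\pi=d^2/(\kappa W_*)$ is a probability distribution. For $i\in\{0,1\}$, the right derivative of $s\mapsto J((1-s)p^*+si)$ at zero is $\kappa(1-\mathbb E_\pi\ell_i)$. It is nonnegative, so $\mathbb E_\pi\ell_i\le1$. By positivity,
$$b:=\mathbb E_\pi\sqrt{\ell_0^2+\ell_1^2}<\mathbb E_\pi(\ell_0+\ell_1)\le2.$$

In the rest of this proof, $\mathbb E$ refers to $\pi^{\otimes k}$. Put $\ell_x(y)=\prod_j\ell_{x_j}(y_j)$ and $\omega=2^{-k}\sum_x\ell_x$. The output laws of a filler $c$ are $M\pm\Delta$, where
$$\Delta(y)=\frac1{2N}\prod_jd(y_j),\qquad m:=\frac M{W_*^{\otimes k}}=t\omega+\frac1N\sum_xc(x)\ell_x.$$
Let $r=|\Delta|/W_*^{\otimes k}$. Then $\mathbb Er\le b^k/(2N)=o(1)$, and Lemma 10 becomes
$$g_k\,\mathbb E\frac1m\le1-e^{-\mathcal C(c)}\le g_k\,\mathbb E\Big[\frac1m+\frac{32r}{m^2}\Big].\tag{7}$$

*Lower bound.* Since $\mathbb Em\le1$, (7) gives $\mathcal C(c)\ge g_k$. This suffices when $p^*=1/2$.

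If $p^*\ne1/2$, then $(\ell_0+\ell_1)/2=1+(p^*-\frac12)d/W_*$ differs from 1 on the support of $\pi$. Its mean is at most 1, so
$$\theta:=\mathbb E_\pi\sqrt{(\ell_0+\ell_1)/2}<1.$$
Subadditivity and concavity of the square root give
$$\mathbb E\sqrt m\le\sqrt{1-t}+\sqrt t\,\theta^k=\sqrt{1-t}+o(1),$$
because $t\theta^{2k}=(2\theta^2)^k/(2N)$. By Jensen's inequality, $\mathbb E[1/m]\ge(\mathbb E\sqrt m)^{-2}$. Thus
$$\mathcal C(c)\ge\frac{g_k}{1-t+o(1)}.$$

Let $\alpha=\min\{1/2,\kappa/4\}$. If $1-t\ge\alpha$, this bound is $(1-o(1))G_k$. If $1-t<\alpha$ and $N\ge2$, then $k\ge2$ and $G_{k-1}\le2g_{k-1}$. In that case both $G_k$ and $\mathcal C(c)$ are at least $(4-o(1))g_{k-1}$, so both exceed $G_{k-1}$ for large $N$.

By Lemma 4, $\mathcal C^*\ge(1-o(1))\min_kG_k$. We have also shown that, for large $N$, every minimizer of $G_k$ has $N_k/N\ge\alpha$.

*Upper bound.* Let $k$ be such a minimizer. Put $\mu=\mathrm{Ber}(p^*)^{\otimes k}$ and $z_x=(N-2^{k-1})\mu(x)$.

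We use dependent rounding [11]: real numbers $z_x$ with an integer sum admit random roundings $c(x)\in\{\lfloor z_x\rfloor,\lceil z_x\rceil\}$ that preserve the sum, have means $z_x$, and have pairwise nonpositive covariances. Every outcome here is a filler.

Since $\sum_x\mu(x)\ell_x=1$, the unrounded weights give
$$m_0:=\frac1N\sum_x(z_x+\tfrac12)\ell_x=1-t+t\omega\ge N_k/N\ge\alpha.$$
Here we used that $\omega=1$ when $p^*=1/2$. Also $c(x)+\frac12\ge\frac13(z_x+\frac12)$, so $m\ge\alpha/3$ for every outcome.

The $\ell_x$ are nonnegative, and each $c(x)$ has variance at most $1/4$. For fixed $y$, the mean of $|m-m_0|$ over the rounding is therefore at most
$$\frac1{2N}\Big(\sum_x\ell_x(y)^2\Big)^{1/2}=\frac1{2N}\prod_j\sqrt{\ell_0(y_j)^2+\ell_1(y_j)^2}.$$
So some outcome has $\mathbb E|m-m_0|\le b^k/(2N)=o(1)$. For this filler,
$$\mathbb E\Big[\frac1m+\frac{32r}{m^2}\Big]\le\frac N{N_k}+\frac3{\alpha^2}\mathbb E|m-m_0|+\frac{288}{\alpha^2}\mathbb Er=\frac N{N_k}+o(1).$$
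Since $G_k\le G_1\to0$, (7) gives $\mathcal C(c)\le(1+o(1))G_k$. ∎

**Proof of Corollary 9.** Restrict the sources to two letters. The resulting binary-input channel has $p^*=1/2$ and $\kappa=\kappa_q$, so Theorem 8 gives the upper bound.

For the lower bound, restrict two distinct sources to a minimal set of $k$ columns on which they differ. Their difference $D$ is nonzero and integer-valued, and it sums to zero along every line in a coordinate direction.

We claim that the support of any such $D$ contains a set $T$ of $2^k$ points whose output probability is at most $\sigma^k$ under every input. The argument refines the usual slicing proof of the minimum size of a trade; see [12] for that notion. The claim is trivial for $k=0$.

For $k\ge1$, the slices $D(i,\cdot)$ sum to zero, so two of them, indexed by $i$ and $j$, are nonzero. Take sets $T_i,T_j$ for these slices by induction, and put
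$$T=(\{i\}\times T_i)\cup(\{j\}\times T_j).$$
Any two output letters have total probability at most $\sigma$ under any input letter. This proves the claim.

It follows that $2^k\le\sum|D|\le2N$, so $k\le\mathcal L$. The zero line sums imply that the channel maps $D$ to $\rho_q^kD$. The two output laws are therefore $M\pm\Delta$, with $|\Delta|\ge\rho_q^k/(2N)$ on $T$ and $M(T)\le\sigma^k$. By data processing, Lemma 10 and Cauchy–Schwarz, the CI of the original pair is at least
$$\frac{\rho_q^{2k}}{8N^2}\sum_{y\in T}\frac1{M(y)}\ge\frac{\rho_q^{2k}}{8N^2}\cdot\frac{4^k}{\sigma^k}=\frac{\kappa_q^k}{8N^2}.$$
Minimizing over $1\le k\le\mathcal L$ gives the lower bound.

For $q=4$, the equation $\kappa_q=1$ reads $8\rho_4^2=1+\rho_4$ with $\rho_4=1-4f/3$. This gives the stated threshold. ∎

## References

[1] K. Gatmiry and S. A. Motahari, "Information theoretic bounds on optimal worst-case error in binary mixture identification," arXiv:1811.07307, 2018.

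[2] A. De, M. Saks, and S. Tang, "Noisy population recovery in polynomial time," arXiv:1602.07616, 2016.

[3] A. De, R. O'Donnell, and R. Servedio, "Sharp bounds for population recovery," arXiv:1703.01474, 2017.

[4] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," arXiv:1702.05574, 2017.

[5] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman, "Identification of mixtures of discrete product distributions in near-optimal sample and time complexity," arXiv:2309.13993, 2023.

[6] Y. Chachamovitz and N. Weinberger, "Error exponent bounds for optimal short-read clustering," arXiv:2606.21218, 2026.

[7] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 752–772, 1993.

[8] M. Pathegama and A. Barg, "Smoothing of binary codes, uniform distributions, and applications," arXiv:2308.11009, 2023.

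[9] A. S. Hedayat, N. J. A. Sloane, and J. Stufken, *Orthogonal Arrays: Theory and Applications*. Springer, 1999.

[10] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

[11] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *Proc. IEEE FOCS*, 2001.

[12] E. Ghorbani, S. Kamali, G. B. Khosrovshahi, and D. S. Krotov, "On the volumes and affine types of trades," *Electron. J. Combin.*, vol. 27, no. 1, P1.29, 2020.
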